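# A short proof of fast convergence to state-action frequency polytopes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision processes; State-action frequencies; Poisson equation; Deviation bounds

**Abstract.** Tracol proved that, in a finite weakly communicating Markov decision process, the empirical state-action frequencies can be driven to any point of the state-action frequency polytope with an exponential deviation bound whose constants do not depend on the point. We give a short, self-contained proof, based on a lemma of linear algebra and the Azuma–Hoeffding inequality. The policy is deterministic and depends only on the time and the current state.

## 1. Introduction

Run a Markov decision process (MDP) with finite state set $S$ and finite action set $A$ for $t$ steps, and let $\hat x_t(s,a)$ be the proportion of steps at which action $a$ is played in state $s$. When the MDP is weakly communicating, the achievable limits of the mean of $\hat x_t$ form a polytope $H$. Mannor and Tsitsiklis [1] showed that each $x\in H$ is approached under a suitable policy with exponentially small deviation probabilities, and asked whether the constants can be made independent of $x$. Tracol [2, Theorem 2] showed that they can: there are $C_0,C_1>0$, depending only on the MDP and the norm, such that each $x\in H$ has a deterministic policy with
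$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le C_0e^{-C_1\epsilon^2t}$$
for all $t$, all $\epsilon>0$ and all initial distributions.

We give a new proof of this theorem. Write $x$ as a convex combination of the vertices of $H$, and attach a stationary policy to each vertex. At times $1,4,9,\dots$, switch to a vertex that has not exceeded its share of the elapsed time. The Poisson equation shows that each switch costs a bounded amount, in whatever state it happens. Hence $t(\hat x_t-x)$ is a martingale with bounded increments, plus a remainder that is $O(\sqrt t)$ on every trajectory. The resulting policy is Markov, whereas that of [2] depends on the history.

The only earlier proof of the uniform bound that we know is the one in [2]. It decomposes stationary policies into end components, extends a Chernoff bound to chains with periods and transient states, and bounds travel times between states. It then interleaves stationary policies, steering each back to the state where it was interrupted, and refers to [1] for the analysis of the resulting rounds of random length. Our switching times are fixed in advance and there is no steering back, so none of these steps is needed.

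The ingredients have earlier sources. We keep the vertex decomposition and the linearly growing rounds of [1,2]. From [2] we also take the shortest-path extension of a policy, and the observation that uniformity comes from the finite number of vertices. The link between vertices and deterministic policies is classical [3,4]. Time sharing between policies appears in [5,6], and our rule for choosing a vertex is a crude form of sequential apportionment [7]. Glynn and Ormoneit [8] derive their inequality for a single chain from the Poisson equation and a martingale, and the same device is used for changing policies in reinforcement learning [9,10]. Our contribution is to apply it to the whole switched trajectory, which removes the need for the other estimates.

Section 2 fixes the notation. Section 3 solves the Poisson equation at a vertex of $H$, and Section 4 proves the bound.

## 2. Preliminaries

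An MDP is a triple $\mathcal S=(S,A,P)$, where $S$ and $A$ are finite and $P(s'|s,a)$ is the probability of moving from $s$ to $s'$ under action $a$. A *policy* $\sigma$ chooses each action as a function of the history, possibly at random. Together with an initial distribution $\alpha$, it determines the law $\mathbb P^{\sigma,\alpha}$ of the states $X_1,X_2,\dots$ and the actions $Y_1,Y_2,\dots$. A *decision rule* is a map $d:S\to A$. Using it at every step gives a Markov chain on $S$. A policy is *Markov deterministic* if it uses a sequence of decision rules fixed in advance.

Draw an edge $s\to s'$ when $P(s'|s,a)>0$ for some $a$. The MDP is *weakly communicating* if there is a set $S_c\subseteq S$ whose states are reachable from one another in this graph, and such that all other states are transient under every policy. A set $C\subseteq S$ is *closed* under $d$ if $s\in C$ and $P(s'|s,d(s))>0$ imply $s'\in C$.

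**Definition 1** (Frequencies and the polytope). Let $e_{s,a}$ be the unit vectors of $\mathbb R^{S\times A}$. For $t\ge1$ put
$$\hat x_t=\frac1t\sum_{n=1}^t e_{X_n,Y_n}.$$
Let $X_{HR}$ be the set of all limits $\lim_t\mathbb E^{\sigma,\alpha}[\hat x_t]$, over the policies and initial distributions for which the limit exists. A vector $y\in\mathbb R^{S\times A}$ is *balanced* if
$$\sum_a y(s',a)=\sum_{s,a}y(s,a)P(s'|s,a)\qquad\text{for all }s'\in S.\tag{1}$$
Let $H$ be the polytope of balanced probability vectors.

We record two standard facts.

**Proposition 1.**

1. $X_{HR}\subseteq H$.
2. *If $\mathcal S$ is weakly communicating, a nonempty set $C$ that is closed under some decision rule is reachable from every state.*

**Proof.** For $y=\mathbb E[\hat x_t]$, the two sides of (1) differ by $\big(\mathbb P(X_1=s')-\mathbb P(X_{t+1}=s')\big)/t$, which tends to zero. This gives the first claim.

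A nonempty closed set of a finite Markov chain contains a recurrent state, so $C$ meets $S_c$. The set of states reachable from a given state $s$ is closed under every decision rule, so it also meets $S_c$. There is therefore a path from $s$ to $S_c$, and from there to $C$. □

The only concentration result we use is the *Azuma–Hoeffding inequality* [11,12]: if $\xi_1,\dots,\xi_t$ are real martingale differences with $|\xi_n|\le K$, then for $r>0$,
$$\mathbb P\Big(\Big|\sum_{n=1}^t\xi_n\Big|\ge r\Big)\le2e^{-r^2/(2K^2t)}.\tag{2}$$

## 3. Vertex policies

The Poisson equation of a finite chain is solvable when its data are orthogonal to all invariant vectors. At a vertex of $H$, this condition follows from extremality.

**Lemma 1.** *Let $\mathcal S$ be weakly communicating and let $v$ be a vertex of $H$. There are a decision rule $d$ and a function $h:S\to\mathbb R^{S\times A}$ such that*
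$$e_{s,d(s)}-v=h(s)-\sum_{s'}P(s'|s,d(s))\,h(s')\qquad\text{for all }s\in S.\tag{3}$$

**Proof.** Let $C$ be the set of states $s$ with $\sum_a v(s,a)>0$. For $s\in C$, choose $d(s)$ with $v(s,d(s))>0$. Since $v$ is nonnegative and balanced, $C$ is closed under $d$, however $d$ is defined elsewhere. By Proposition 1, for $s\notin C$ we can choose an action $d(s)$ that has positive probability of decreasing the graph distance to $C$. All states outside $C$ are then transient for the matrix $Q(s,s')=P(s'|s,d(s))$.

Let $\mu\in\mathbb R^S$ be any row vector with $\mu Q=\mu$. It vanishes outside $C$, because $\mu=\mu Q^n$ and $Q^n(s,s')\to0$ when $s'$ is transient. Put
$$w=\sum_s\mu(s)\,\big(e_{s,d(s)}-v\big).$$
This vector is balanced, since $\mu Q=\mu$ and $v$ is balanced. Its coordinates sum to zero, and it vanishes wherever $v$ does. Hence $v+\eta w$ and $v-\eta w$ both lie in $H$ for small $\eta>0$. As $v$ is a vertex, $w=0$.

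Thus each coordinate of the function $s\mapsto e_{s,d(s)}-v$ is orthogonal to the left kernel of $I-Q$, and so lies in the range of $I-Q$. This is (3). □

## 4. The uniform bound

Let $\mathcal S$ be weakly communicating and let $v_1,\dots,v_m$ be the vertices of $H$. For each $v_i$, fix $d_i$ and $h_i$ as in Lemma 1. The constants
$$B=\max_{i,s,s'}\|h_i(s)-h_i(s')\|_\infty,\qquad K=B+3m$$
depend only on $\mathcal S$.

**Theorem 1.** *Let $\mathcal S$ be a finite weakly communicating MDP. For every $x\in H$, and in particular for every $x\in X_{HR}$, there is a Markov deterministic policy $\sigma$ such that, for all initial distributions $\alpha$, all $t\ge1$ and all $\epsilon>0$,*
$$\mathbb P^{\sigma,\alpha}\big(\|\hat x_t-x\|_\infty\ge\epsilon\big)\le2|S||A|\,\exp\Big(-\frac{\epsilon^2t}{8K^2}\Big).\tag{4}$$

**Proof.** Write $x=\sum_i\lambda_iv_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.

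*The policy.* Cut time into the blocks $\{k^2,\dots,(k+1)^2-1\}$, $k\ge1$. We assign the blocks in turn to indices in $\{1,\dots,m\}$. Let $i(n)$ be the index of the block containing $n$, and let $T_i(t)$ be the number of times $n\in\{1,\dots,t\}$ with $i(n)=i$. Block $k$ goes to the least $i$ such that
$$T_i(k^2-1)\le\lambda_i(k^2-1).$$
Such an $i$ exists, because the two sides have the same sum over $i$. The policy $\sigma$ plays $Y_n=d_{i(n)}(X_n)$. It is Markov deterministic, since the sequence $i(n)$ depends only on the weights $\lambda_i$.

*The decomposition.* Put
$$\xi_n=h_{i(n)}(X_{n+1})-\sum_{s'}P(s'|X_n,Y_n)\,h_{i(n)}(s').$$
Then $\mathbb E[\xi_n\mid X_1,\dots,X_n]=0$ and $\|\xi_n\|_\infty\le B\le K$. Apply (3) to $v_{i(n)}$ at the state $X_n$ and sum over $n\le t$:
$$t(\hat x_t-x)=\sum_{n=1}^t\xi_n+\sum_{n=1}^t\big(h_{i(n)}(X_n)-h_{i(n)}(X_{n+1})\big)+\sum_{i=1}^m\big(T_i(t)-\lambda_it\big)v_i.\tag{5}$$

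The second sum telescopes within each of the $\lfloor\sqrt t\rfloor$ blocks that meet $\{1,\dots,t\}$. Its norm is therefore at most $B\sqrt t$.

For the third sum, note that an index receives a block only when it is not above its share, and that a block begun by time $t$ has length $2k+1\le3\sqrt t$. Considering the last such block given to $i$, if there is one, we get $T_i(t)-\lambda_it\le3\sqrt t$. These $m$ differences add up to zero, so their positive parts and their negative parts each total at most $3m\sqrt t$. The coordinates of the $v_i$ lie in $[0,1]$, so the third sum has norm at most $3m\sqrt t$. Hence, on every trajectory,
$$t\,\|\hat x_t-x\|_\infty\le\Big\|\sum_{n=1}^t\xi_n\Big\|_\infty+K\sqrt t.\tag{6}$$

*The bound.* If $\epsilon\sqrt t<2K$, the right side of (4) exceeds $2e^{-1/2}>1$ and there is nothing to prove. Otherwise $K\sqrt t\le\epsilon t/2$. By (6), the event in (4) then forces some coordinate of $\sum_{n\le t}\xi_n$ to be at least $\epsilon t/2$ in absolute value. Applying (2) with $r=\epsilon t/2$ to each of the $|S||A|$ coordinates gives (4). □

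**Remark 1.** Theorem 1 contains Theorem 2 of [2] in full. A Markov deterministic policy belongs to the class $HD$ of history-dependent deterministic policies allowed there. Any norm satisfies $\|\cdot\|\le c\|\cdot\|_\infty$ for some $c>0$, so one may take $C_0=2|S||A|$ and $C_1=1/(8c^2K^2)$. At $t=0$ the bound holds under any convention for $\hat x_0$, since $C_0>1$.

**Remark 2.** By (4), $\mathbb E^{\sigma,\alpha}[\hat x_t]\to x$ for every $\alpha$. With Proposition 1, this recovers the known equality $X_{HR}=H$ for weakly communicating MDPs [1,4], which the proof did not assume.
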